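# A topological classification, up to added variables, of regular unbounded constraint sets with the quasi-normal cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the unbounded non-convex sets that are within reach of the combined homotopy interior point method. We consider connected feasible sets with smooth constraints that satisfy the linear independence constraint qualification and are asymptotically conical; the last property is automatic for polynomial constraints. We prove that the quasi-normal cone condition, with its independence requirement in the form that the homotopy uses, can be achieved by adding dependent variables and bounded slack variables if and only if the inclusion of the feasible set into its one-point compactification is stably null-homotopic. Homology does not decide this criterion. We also prove that a homotopy which starts at every strictly feasible point and has a locally uniform a priori bound exists if and only if the feasible set is acyclic. On each such set we obtain global convergence for all $C^3$ objectives without solutions at infinity.

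**Keywords:** quasi-normal cone condition; unbounded non-convex sets; homotopy method; stable cohomotopy

## 1 Introduction

We study the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad u_i(x)\le 0,\ i=1,\dots,m,\qquad v_j(x)=0,\ j=1,\dots,l,\tag{1}$$

where $f\in C^3(R^n)$ and $u_i,v_j\in C^\infty(R^n)$. Its feasible set is denoted by $X$. With $Y=\operatorname{diag}(y)$, its Karush-Kuhn-Tucker (K-K-T) system is

$$\nabla f(x)+\nabla u(x)y+\nabla v(x)z=0,\quad v(x)=0,\quad Yu(x)=0,\quad u(x)\le0,\quad y\ge0.\tag{2}$$

Probability-one homotopies go back to [1, 2]. The combined homotopy interior point method applies them to (2), and it converges on bounded non-convex sets that satisfy the normal cone condition [3]. Later work replaced the normals by freely chosen directions $\xi_i(x)$ and $\eta_j(x)$. This gives the quasi-normal cone condition and its variants [4–6]. For unbounded sets, the papers [7, 8] introduced the assumption that there is no solution at infinity.

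Su, Li and Xu [9] joined these two lines of work and proposed to look for broader classes of unbounded non-convex sets. Their theorem has an additional assumption, (A$_5$), which includes $(\zeta-x)^T\eta_j(x)\le0$ for all $x,\zeta\in X$. This forces $\eta_j(x)$ to be normal to $X$ at strictly feasible points. If there are only equality constraints, the squared distance from a feasible point then has a single critical point on $X$, so $X$ is diffeomorphic to a Euclidean space. Two questions remain. Which unbounded sets admit the directions $\xi,\eta$? On which of them can the homotopy be kept bounded?

We answer both for connected sets that satisfy the linear independence constraint qualification (LICQ) and are asymptotically conical.

Theorem 2.1 shows that the cone condition, in the form (A$_2$)–(A$_4$) below, holds after adding dependent and bounded slack variables exactly when $X\to X^+$ is stably null-homotopic. Here $X^+$ is the one-point compactification. The same criterion governs arbitrary continuous families of uniquely and nondegenerately solvable start problems. In this sense, up to added variables, the cone condition cannot be weakened.

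Theorem 3.2 shows that a homotopy with a locally uniform a priori bound exists exactly when $X$ is acyclic, that is, has the integral homology of a point. It also gives global convergence on every such set, without (A$_5$), for objectives with no solution at infinity.

The topological tools are classical: Atiyah duality [10, 11], the stable cohomotopy Euler class as an obstruction to removing zeros (see [12]), and a degree argument with parameters in the manner of [13]. Manifolds whose diagonal is the zero set of a section are studied in [14], and related stable obstructions occur in embedding theory [15]. Lemma 3.2(ii) adapts the tangency argument of [16]. To our knowledge, the two classifications are new.

## 2 Main results

Let $X^0=\{x\in X:u(x)<0\}$, $\partial X=X\setminus X^0$, and $B(x)=\{i\in\{1,\dots,m\}:u_i(x)=0\}$. Put $k=n-l$ and $T_x=\ker\nabla v(x)^T$, and let $P_x$ be the orthogonal projection onto $T_x$. A map is *tangent* if its value at $x$ lies in $T_x$. Smooth maps on closed sets are extended smoothly to the ambient space when needed.

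The homotopy of [5, 9] is

$$\begin{pmatrix}(1-\lambda)[\nabla f+\nabla u\,y+\lambda\xi y^2]+[(1-\lambda)\nabla v+\lambda\eta]z+\lambda(x-x^{(0)})\\ v(x)\\ Yu(x)-\lambda Y^{(0)}u(x^{(0)})\end{pmatrix}=0.\tag{3}$$

We say that the *quasi-normal cone condition* holds if there are smooth vector fields $\xi_i$ and $\eta=(\eta_1,\dots,\eta_l)$ with the following properties at every $x\in X$.

**(A$_2$)** If $\sum_{i\in B(x)}(a_i\nabla u_i+b_i\xi_i)+[(1-\lambda)\nabla v+\lambda\eta]z=0$ with $a_i,b_i\ge0$ and $0\le\lambda\le1$, then $a=b=0$ and $z=0$.

**(A$_3$)** $\{x+\sum_{i\in B(x)}b_i\xi_i(x)+\eta(x)z:\ b_i\ge0,\ z\in R^l\}\cap X=\{x\}$.

**(A$_4$)** $\nabla v(x)^T\eta(x)$ is nonsingular.

In [9], $\nabla v$ and $\eta$ carry independent coefficients in (A$_2$). That form implies ours, but it excludes even $\eta=\nabla v$. Our obstruction applies to both forms, and our construction gives the form above.

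Our standing assumptions are the following.

**(H$_1$)** $X$ is connected and unbounded, and LICQ holds at every point of $X$.

**(H$_2$)** $X$ is *asymptotically conical*: the distance from $x/\|x\|$ to $\{d\in T_x:\nabla u_i(x)^Td=0,\ i\in B(x)\}$ tends to $0$ as $\|x\|\to\infty$ in $X$.

Polynomial constraints always satisfy (H$_2$). Otherwise, curve selection gives a semialgebraic curve $x(r)\in X$ with $\|x(r)\|=r$ and constant active set, along which this distance stays away from $0$. But $x'(r)$ lies in the subspace in question, and the Puiseux expansion gives $x'(r)-x(r)/r\to0$.

A *lift* of $X$ is a set

$$\hat X=\{(x,s,t):x\in X,\ s\in[-1,1]^p,\ t=\varphi(x,s)\},$$

where $p,N\ge0$ and $\varphi:R^{n+p}\to R^N$ is smooth. Its equality constraints are $v=0$ and $t-\varphi=0$. Its inequality functions are $u_i$ and $s_j^2-1$, to which smooth multiples of the equality functions may be added. K-K-T points of $f(x)$ on $\hat X$ project to K-K-T points of (1).

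A *start family* is a continuous tangent map $S(x,\zeta)$ on $X\times X^0$ with two properties for each $\zeta$:

- system (2), with $S(\cdot,\zeta)$ in place of $\nabla f$, is solvable only at $x=\zeta$;
- $S(\cdot,\zeta)$ has a nondegenerate zero at $\zeta$.

Our criterion is the following condition.

**(T)** Some iterated suspension of the inclusion $X\to X^+$ is homotopic to a constant.

We first replace $X$ by a compact model. For $R>0$ put

$$u_0=\|x\|^2-R^2,\quad K=X\cap\{u_0\le0\},\quad L=X\cap\{u_0=0\},\quad A=K\cap\partial X.$$

**Lemma 2.1** *Let (H$_1$) and (H$_2$) hold. There are $0<R_0<R$ with the following properties.*

(i) *On $X\cap\{\|x\|\ge R_0\}$ there is a smooth tangent field $\rho$ such that $\rho(x)-x/\|x\|\to0$ as $\|x\|\to\infty$, and $\nabla u_i^T\rho$ vanishes near every zero of $u_i$, $1\le i\le m$.*

(ii) *$K$ is a compact connected parallelizable $k$-manifold with corners and a deformation retract of $X$. Moreover, $\partial K=A\cup L$ and $L\ne\emptyset$.*

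(iii) *There is a diffeomorphism $h:X\to K\setminus L$ that preserves active sets and satisfies $h(x)^TDh(x)\rho(x)>0$ for $\|x\|\ge R_0$.*

(iv) *There is a smooth tangent field $\nu$ on $K$ with $\nabla u_i^T\nu>0$ wherever $u_i=0$, $0\le i\le m$. There is an embedding $g:K\to K\setminus\partial K$ homotopic in $K$ to the identity.*

*Proof* At a distant point $x$, choose a vector $d$ near $x/\|x\|$ as in (H$_2$). By LICQ it extends to a local field annihilated by $\nabla v^T$ and by $\nabla u_i^T$, $i\in B(x)$, on a neighborhood where the other $u_i$ are negative. A locally finite partition of unity gives (i), with $x^T\rho>0$.

Rescale $\rho$ so that $\|x\|$ grows at unit speed. Its flow identifies $X\cap\{\|x\|\ge R_0\}$ with $L\times[R_0,\infty)$ and preserves active sets. Compressing $[R_0,\infty)$ onto $[R_0,R)$ gives (iii). The product structure also gives (ii), except for parallelizability. The columns of $\nabla v$ trivialize the normal bundle, and a connected stably parallelizable manifold with nonempty boundary is parallelizable [17, Lemma 3.4].

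Finally, LICQ still holds when $u_0$ is included, so a partition of unity gives $\nu$. Let $g$ be a short-time flow of $-\nu$. □

By (iii), $X^+\cong K/L$. Thus (T) says that the natural map $q:K_+\to K/L$ is stably null, where the subscript denotes an added base point. We fix a frame on $K$ and regard tangent maps as maps into $R^k$.

Write $\pi^j$ for stable cohomotopy, and let $\iota$ be the generator of $\pi^k(R^k,R^k\setminus0)$. Let $(W,W_0)$ be a finite polyhedral pair and let $F:W\to R^k$ be continuous. Suppose that $Z$ is an open and closed part of $F^{-1}(0)$ that misses $W_0$. For a small neighborhood $U$ of $Z$, define $e(F,Z)$ as the image of $F^*\iota$ under

$$\pi^k(U,U\setminus Z)\cong\pi^k(W,W\setminus Z)\to\pi^k(W,W_0).$$

This class is natural, and it is additive in $Z$. If $F$ has no zero on $W_0$, we put $e(F)=e(F,F^{-1}(0))$. This depends only on the homotopy class of $F:W_0\to R^k\setminus0$.

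Let $\Gamma=\{(g(c),c):c\in K\}\subset K\times K$.

**Lemma 2.2** *Let (H$_1$) and (H$_2$) hold. Then $\pi^k(K,A)=0$. Suppose that $\Gamma$ is an open and closed part of the zero set of a continuous $F:K\times K\to R^k$, and that each $F(\cdot,c)$ is nondegenerate at $g(c)$. Then $e(F,\Gamma)\in\pi^k(K\times K,A\times K)$ vanishes if and only if (T) holds.*

*Proof* We use Atiyah duality for the parallelized manifold $K$ with boundary $A\cup L$ (see [10], and [11] for pairs and the explicit pairing). For every finite complex $C$, it identifies the group of stable maps $C_+\to K/L$ with $\pi^k(K\times C,A\times C)$. A map $C\to K\setminus\partial K$ corresponds to the Thom class of its graph.

Take $C$ to be a point. Since $K/L$ is connected, $\pi^k(K,A)=0$.

Now take $C=K$. The Thom class of $\Gamma$ corresponds to $qg\simeq q$. The group $\pi^k(K\times K,K\times K\setminus\Gamma)$ is a free $\pi^0(K)$-module on that Thom class. By nondegeneracy, the class of $F$ is its multiple by an element of degree $\pm1$. Such an element is a unit, because $K$ is a connected finite complex. □

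**Lemma 2.3** *Let $F:W\to R^k$ have no zero on $W_0$, and let $e(F)=0$. If $k\ge3$, assume also that $H^j(W,W_0;\Lambda)=0$ for all $j\ge2k-2$ and all abelian groups $\Lambda$. Then $F|_{W_0}$ extends to a nowhere zero map on $W$.*

*Proof* Up to sign, $e(F)$ is the coboundary of the class of $F/\|F\|:W_0\to S^{k-1}$. For $k\le2$, its image in integral cohomology is the only obstruction to extending this map.

For $k\ge3$, the vanishing of $e(F)$ gives an extension $W\to\Omega^\infty\Sigma^\infty S^{k-1}$. By the Freudenthal theorem, $(\Omega^\infty\Sigma^\infty S^{k-1},S^{k-1})$ is a $(2k-3)$-connected pair of simply connected spaces. The obstructions to deforming the extension into $S^{k-1}$ relative to $W_0$ therefore lie in the groups assumed to vanish [18, Chapter 4]. □

The next lemma gives the necessity of (T).

**Lemma 2.4** *Let (H$_1$) and (H$_2$) hold. Let $\omega_1,\dots,\omega_m$ be continuous tangent fields such that $\omega_i(x)$, $i\in B(x)$, are positively independent at each $x$. Let $S$ be a continuous tangent map on $X\times X^0$. Suppose that each $S(\cdot,\zeta)$ has a nondegenerate zero at $\zeta$, and that*

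$$S(x,\zeta)+\sum_{i\in B(x)}a_i\omega_i(x)\ne0\qquad(x\ne\zeta,\ a_i\ge0).\tag{4}$$

*Then (T) holds.*

*Proof* The map $F(x,c)=S(x,g(c))$ has zero set $\Gamma$. Put

$$\omega^\delta(x)=\sum_{i=1}^m\max\{0,u_i(x)+\delta\}\,\omega_i(x).$$

We claim that, for small $\delta>0$, the maps $(1-\tau)F+\tau\omega^\delta$, $0\le\tau\le1$, have no zero on $A\times K$.

Otherwise, take zeros with $\delta\to0$. The nonnegative coefficients of $F,\omega_1,\dots,\omega_m$ have positive sum, so we may normalize that sum to $1$. A subsequence yields

$$a_0S(x,g(c))+\sum_{i\in B(x)}a_i\omega_i(x)=0,\qquad a_0+\sum a_i=1,$$

with $x\in A$, and hence $x\ne g(c)$. If $a_0>0$, this contradicts (4). If $a_0=0$, it contradicts positive independence.

Thus $e(F)$ is the pullback of $e(\omega^\delta)\in\pi^k(K,A)$ under the first projection. Lemma 2.2 gives $e(F)=0$, and then (T). □

For the converse, we correct the projected chord $P_x(\zeta-x)$ so that it vanishes only on the diagonal.

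**Lemma 2.5** *Let (H$_1$) and (H$_2$) hold, and assume one of the following.*

(i) *$J=\{1,\dots,m\}$, condition (T) holds, and either $L$ is connected or $H^{k-1}(X;\Lambda)=0$ for all $\Lambda$.*

(ii) *$J=\{0,\dots,m\}$ and $X$ is acyclic.*

*Then there is a polynomial map $Q:R^{2n}\to R^n$ such that*

$$G(x,\zeta)=P_x\big[\zeta-x+\|\zeta-x\|^2Q(x,\zeta)\big]\tag{5}$$

*satisfies, for all distinct $x,\zeta\in K$,*

$$G(x,\zeta)\ne0,\qquad \nabla u_i(x)^TG(x,\zeta)<0\quad\text{if } i\in J \text{ and } u_i(x)=0.\tag{6}$$

*Proof* Let $A'=A$ in case (i) and $A'=\partial K$ in case (ii). Let $\Delta$ be the diagonal of $K\times K$, and put $D=\Delta\cup(A'\times K)$.

*Step 1: a map that is correct near $D$.* Since $v(x)=v(\zeta)=0$, we have $(I-P_x)(\zeta-x)=O(\|\zeta-x\|^2)$ on $K\times K$. If $u_i(x)=0$, Taylor's formula and $u_i(\zeta)\le0$ therefore give

$$\nabla u_i(x)^TP_x(\zeta-x)\le C_1\|\zeta-x\|^2.$$

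For a large constant $C_2$, the map

$$G_0(x,\zeta)=P_x(\zeta-x)-C_2\|\zeta-x\|^2\nu(x)$$

thus satisfies

$$\nabla u_i(x)^TG_0(x,\zeta)\le-\|\zeta-x\|^2\quad\text{if }i\in J\text{ and }u_i(x)=0.\tag{7}$$

Also $\|G_0\|\ge\|\zeta-x\|/2$ near $\Delta$. Hence $Z=G_0^{-1}(0)\setminus\Delta$ is compact and misses $D$.

Triangulate $K\times K$ with $D$ as a subcomplex, and choose a regular neighborhood $V$ of $D$ that misses $Z$. Let $W$ be the closure of the complement of $V$, and let $W_0=W\cap V$. For every cohomology theory $E^*$, the map

$$E^*(W,W_0)\cong E^*(K\times K,D)\longrightarrow E^*(K\times K,A'\times K)\tag{8}$$

is injective. Indeed, $E^*(D,A'\times K)\cong E^*(K,A')$ by excision. Restriction from $E^*(K\times K,A'\times K)$ to this group has a right inverse, induced by the first projection. The exact sequence of the triple gives the claim.

*Step 2: the obstruction vanishes.* Put $F(x,c)=G_0(x,g(c))$. Its zero set is the disjoint union of $\Gamma$ and $Z'=(1\times g)^{-1}(Z)$. Since $g$ is homotopic to the identity, (8) sends $e(G_0|_W)$ to $e(F,Z')$. By (7), the segment from $F$ to $-\nu$ avoids zero on $A'\times K$. Therefore

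$$e(F,Z')+e(F,\Gamma)=\operatorname{pr}_1^*e(-\nu).\tag{9}$$

In case (i), $e(F,\Gamma)$ and $e(-\nu)$ vanish by Lemma 2.2.

In case (ii), the suspension of $K$ is contractible. Restriction to one value of $c$ then identifies the group containing (9) with $\pi^k(K,\partial K)\cong\mathbb Z$, and the classes become sums of local degrees. The derivative of $F(\cdot,c)$ at $g(c)$ is $-I$, so $e(F,\Gamma)$ becomes $(-1)^k$. By the Poincaré-Hopf theorem, $e(-\nu)$ becomes $(-1)^k\chi(K)=(-1)^k$.

In both cases $e(F,Z')=0$, and so $e(G_0|_W)=0$.

*Step 3: the dimension bound.* Let $k\ge3$. Suppose that the cohomology of $(K,A')$ vanishes above degree $a$, and that of $K$ above degree $b$, for all coefficients. Their chain complexes are then equivalent to free complexes of dimensions at most $a$ and $b$. By (8), the cohomology of $(W,W_0)$ vanishes above $a+b$. We need $a+b\le2k-3$.

In case (ii), take $a=k$ and $b=0$.

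In case (i), Lefschetz duality gives $H^j(K,A;\Lambda)\cong H_{k-j}(K,L;\Lambda)$. Since $K$ is connected and $L\ne\emptyset$, we may take $a=b=k-1$. If $H^{k-1}(X;\Lambda)=0$ for all $\Lambda$, we may lower $b$ by one. If $L$ is connected, the map $H_1(K;\Lambda)\to H_1(K,L;\Lambda)$ is onto. It is also zero, by (T), so we may lower $a$ by one.

*Step 4: approximation.* Lemma 2.3 now gives a continuous tangent map $G_1$ that equals $G_0$ on $V$ and vanishes only on $\Delta$. It satisfies (7), and compactness gives $\|G_1\|\ge c_0\|\zeta-x\|$ with $c_0>0$. Since $G_1=G_0$ near $\Delta$, it has the form (5) with a continuous map $Q_1$ in place of $Q$.

Choose a polynomial $Q$ within $\delta$ of $Q_1$ on $K\times K$. Then $\|G-G_1\|\le\delta\|\zeta-x\|^2$, and (6) follows for small $\delta$. □

**Lemma 2.6** *In either case of Lemma 2.5, $X$ has a smooth start family, and a lift with $p=0$ satisfies the quasi-normal cone condition.*

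*Proof* The map $G$ is polynomial in $\zeta$ and vanishes at $\zeta=x$. Hence $G(x,\zeta)=M_0(x)(\mu(\zeta)-\mu(x))$, where $\mu$ is a finite vector of monomials and $M_0(x)$ is a smooth matrix with range in $T_x$. Put $\varphi=\mu\circ h$, and define on $X\times X$

$$G^h(x,\zeta)=Dh(x)^{-1}G(h(x),h(\zeta))=M(x)(\varphi(\zeta)-\varphi(x)),\tag{10}$$

where $M(x)=Dh(x)^{-1}M_0(h(x))$. Differentiating at $\zeta=x$ shows that $M(x)D\varphi(x)$ is the identity on $T_x$. Since $h$ preserves active sets, $G^h$ satisfies (6) on $X$ for $1\le i\le m$.

It follows that $S=-G^h$ is a start family. Indeed, suppose that (2) holds with $S$ in place of $\nabla f$. The inner product of its first equation with $S$ gives

$$\|S\|^2+\sum_{i\in B(x)}y_i\nabla u_i^TS=0,$$

which is impossible for $x\ne\zeta$.

Let $\hat X$ be the graph of $\varphi$ over $X$, with points $\hat x=(x,\varphi(x))$ and equality functions $\hat v$. Subtract multiples of $\hat v$ from each $u_i$ so that the resulting function $\hat u_i$ has a tangent gradient on $\hat X$. The linear map

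$$\Pi_x(d,d')=\big(M(x)d',\ D\varphi(x)M(x)d'\big)$$

is a projection onto the tangent space of $\hat X$. Set $\eta=(I-\Pi_x)\nabla\hat v$. Let every $\xi_i$ equal one smooth tangent field $\xi$ with $\nabla\hat u_j^T\xi>0$ for all active $j$. Such a field exists by LICQ and a partition of unity.

We have $\nabla\hat v^T\eta=\nabla\hat v^T\nabla\hat v$, which gives (A$_4$).

The normal component of the equation in (A$_2$) is $\nabla\hat v\,z=0$, so $z=0$. The inner product with $\xi$ then gives $a=b=0$.

For (A$_3$), suppose that $\hat\zeta=\hat x+\beta\xi+\eta z\in\hat X$, where $\beta\ge0$, and $\beta=0$ if $B(x)=\emptyset$. Apply $\Pi_x$ and identify the tangent space with $T_x$. This gives $G^h(x,\zeta)=\beta\xi$, which by (6) forces $\zeta=x$. □

**Theorem 2.1** *Let (H$_1$) and (H$_2$) hold. The following statements are equivalent.*

(a) *Some lift of $X$ satisfies the quasi-normal cone condition.*

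(b) *Some lift of $X$ has a start family.*

(c) *Condition (T) holds.*

*When they hold, one slack variable suffices. None is needed if $X\cap\{\|x\|=R\}$ is connected for large $R$.*

*Proof* Every lift is diffeomorphic to some $X\times[-1,1]^p$. This set satisfies (H$_1$) and (H$_2$). Its projection to $X$ is a proper homotopy equivalence, so it satisfies (T) exactly when $X$ does. The data of Lemma 2.4 can be transported from the lift to this product.

Assume (a). By (A$_4$), there is a projection $\Pi_x$ onto the tangent space along the range of $\eta$. Put $S=\Pi_x(\hat x-\hat\zeta)$ and $\omega_i=\Pi_x\xi_i$. The derivative of $S$ at $\hat x=\hat\zeta$ is the identity. Condition (A$_2$) with $\lambda=1$ gives positive independence, and (A$_3$) gives (4). Lemma 2.4 yields (c).

Under (b), apply the same lemma with $\omega_i$ the tangential parts of the inequality gradients.

Conversely, assume (c). If $L$ is connected, Lemmas 2.5(i) and 2.6 apply to $X$. In general they apply to $X\times[-1,1]$, which has dimension $k+1$ and satisfies $H^k(X\times[-1,1];\Lambda)\cong H^k(K;\Lambda)=0$. This gives (a) and (b). □

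**Corollary 2.1** *Let the constraints be polynomials satisfying LICQ, and let $X$ be connected, bounded or not. Then a lift of $X\times R$ satisfies the quasi-normal cone condition.*

*Proof* The set $X\times R$ satisfies (H$_1$) and (H$_2$). Translation in the last coordinate carries its compact model to infinity, so (T) holds. □

Thus every such program has an equivalent formulation satisfying the cone condition, with objective $f(x)+\tau^2$ for a free variable $\tau$. Without a free variable, there are obstructions.

**Example 2.1** Let $M=\{a:c(a)=0\}$ be a compact connected regular level set of positive dimension. The constraints $c(a)=0$, $\nabla c(a)^Tb=0$ on positions and velocities define $X=TM$, which satisfies (H$_1$) and (H$_2$).

If $\chi(M)=0$, a nowhere zero vector field pushes the zero section to infinity. If $\chi(M)\ne0$, the zero section pulls the Thom class back to a nonzero Euler class. Hence some lift satisfies the cone condition exactly when $\chi(M)=0$. For instance, no lift of $\{(a,b)\in R^3\times R^3:\|a\|^2=1,\ a^Tb=0\}$ does.

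**Example 2.2** Homology cannot replace (T). Let $\sigma:R^8\to R^5$ be the quadratic map that restricts to the Hopf map $S^7\to S^4$, and let

$$X=\{(a,b)\in R^8\times R^5:\ \|a\|^2=1,\ \sigma(a)^Tb=0\}.$$

This is the total space of $\sigma^*TS^4$, and it satisfies (H$_1$) and (H$_2$). We have $X\simeq S^7$, while $X^+$ has cells only in dimensions $0$, $4$ and $11$. So $X\to X^+$ is zero in reduced homology with all coefficients.

The composite $S^7\to X^+\to(TS^4)^+$ is $\sigma$ followed by the zero section. The zero section has degree $\chi(S^4)=2$ on the bottom cell. That cell splits off stably, because $TS^4$ is stably trivial. We obtain twice the generator of the third stable stem $\mathbb Z/24$, which is nonzero. Hence no lift of $X$ satisfies the cone condition.

## 3 Algorithmic analysis

Let $S$ be a smooth start family. For $\zeta\in X^0$, $y^{(0)}>0$, $b\in R^n$ and $w=(x,y,z)$, consider

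$$H(w,\zeta,\lambda)=\begin{pmatrix}(1-\lambda)(\nabla f+\nabla u\,y)+\nabla v\,z+\lambda S(x,\zeta)+\lambda(1-\lambda)b\\ v(x)\\ Yu(x)-\lambda Y^{(0)}u(\zeta)\end{pmatrix}=0,\tag{11}$$

with $u(x)\le0$, $y\ge0$ and $0\le\lambda\le1$. The family $-G^h$ is the lifted chord projected along $\eta$, so it takes over the role of the oblique terms in (3). The vector $b$ is the usual random perturbation that ensures regularity.

**Lemma 3.1** *Let LICQ hold, and fix $y^{(0)}$ and $b$. On zeros of (11) with $x$ bounded and $\zeta$ in a compact subset of $X^0$, the multipliers $y,z$ are bounded.*

*Proof* Consider a sequence of zeros with $(x,\zeta,\lambda)\to(x^*,\zeta^*,\lambda^*)$. The third block bounds $y_i$ for $i\notin B(x^*)$. LICQ and the first block then bound $z$ and $(1-\lambda)y$. This suffices if $\lambda^*<1$.

If $\lambda^*=1$, a subsequential limit solves (2) at $x^*$ with $S(\cdot,\zeta^*)$ in place of $\nabla f$. Hence $x^*=\zeta^*$ and $B(x^*)=\emptyset$, so $y$ is again bounded. □

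**Theorem 3.1** *Let LICQ hold and let $S$ be a smooth start family. For every $\zeta\in X^0$, every $y^{(0)}>0$ and almost every $b$, a $C^1$ curve of zeros of (11) starts at $(\zeta,y^{(0)},0,1)$. Either $\|x\|\to\infty$ along it, or it has a limit point $(w^*,0)$ with $w^*$ solving (2). If $x$ is bounded on the curve, then the curve is bounded and $\lambda\to0$ along it.*

*Proof* At $\lambda=1$, the only zero is $(\zeta,y^{(0)},0)$. The Jacobian in $w$ is nonsingular there, because $S(\cdot,\zeta)$ is nondegenerate.

At a zero with $0<\lambda<1$, the derivative with respect to $(b,x,y)$ is onto, because $\lambda(1-\lambda)I$, $\nabla v^T$ and $\operatorname{diag}(u)$ have full row rank. By the parameterized Sard theorem [2], for almost every $b$ the zeros with $\lambda>0$ form a one-dimensional manifold with exactly one boundary point.

The component of that point is a half-line, closed in $\{\lambda>0\}$. Take a sequence tending to its end with $x$ bounded. By Lemma 3.1 a subsequence converges, and its limit must have $\lambda=0$. All the assertions follow. □

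It remains to decide when escape to infinity can be prevented. By Lemma 2.1(i), we can fix a continuous function $0<\epsilon\le1$ on $X$ such that

$$\epsilon\,|\nabla u_i^T\rho|\le|u_i|/4\qquad(\|x\|\ge R_0,\ 1\le i\le m).$$

A *radial solution at infinity* is a sequence of tuples $(x,y,z,t,d)$ with $x\in X$, $y\ge0$, $t\ge0$, $\|x\|\to\infty$ and $d-x/\|x\|\to0$, such that

$$\nabla f(x)+\nabla u(x)y+\nabla v(x)z+td=0,\qquad -y^Tu(x)\le\epsilon(x)t.\tag{12}$$

**Lemma 3.2** *Let (H$_1$) and (H$_2$) hold. There is no radial solution at infinity in each of the following cases:*

(i) *there is no solution at infinity in the sense of [9];*

(ii) *$f,u,v$ are polynomials and $f$ is coercive on $X$;*

(iii) *$f(x)=\|x\|^2$.*

*Proof* (i) For each fixed $\zeta$, equation (12) eventually gives

$$(\zeta-x)^T(\nabla f+\nabla u\,y+\nabla v\,z)=t\,d^T(x-\zeta)\ge0.$$

This is the defining property in [9], with the limit there read as a lower limit.

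(ii) Relax the requirements to $\|d-x/\|x\|\|\le1/2$ and $-y^Tu\le t$. Curve selection gives a semialgebraic curve of such tuples with $\|x(r)\|=r$. Along it, $x'-x/r\to0$ and $u_i'=O(|u_i|/r)$. Hence, for large $r$,

$$f'=-y^Tu'-t\,d^Tx'\le t\big(-\tfrac12+o(1)\big)\le0.$$

This contradicts coercivity.

(iii) The inner product of the left side of the equation in (12) with $\rho$ is at least $2x^T\rho+t(d^T\rho-1/4)$, which is eventually positive. □

We state the obstruction for general homotopies. Let $\mathcal H:R^N\times X^0\times[0,1]\to R^N$ be continuous, where $w\in R^N$ consists of $x$ and any number of auxiliary variables. We call $\mathcal H$ *admissible* if:

1. $\mathcal H(\cdot,\zeta,0)$ does not depend on $\zeta$;
2. $\mathcal H(\cdot,\zeta,1)$ has exactly one zero, which is nondegenerate and has $x=\zeta$;
3. every zero has $x\in X$, and the zeros with $\zeta$ in a compact subset of $X^0$ form a compact set.

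Homotopies (3) and (11) can be written in this format. With $c_i=-y_i^{(0)}u_i(\zeta)$, their third block and the sign conditions are together equivalent to

$$y_i-u_i(x)-\sqrt{(y_i+u_i(x))^2+4\lambda c_i}=0,\qquad i=1,\dots,m.$$

**Theorem 3.2** *Let (H$_1$) and (H$_2$) hold. An admissible homotopy exists if and only if $X$ is acyclic.*

*If $X$ is acyclic, a lift without slack variables satisfies the quasi-normal cone condition. Moreover, $X$ has a smooth start family, independent of $f$, with the following properties for every $f\in C^3$ without a radial solution at infinity.*

(a) *The homotopy (11) is admissible.*

(b) *For every $\zeta\in X^0$, every $y^{(0)}>0$ and almost every $b$, its path is bounded, $\lambda\to0$ along it, and every limit point of $w$ at the end of the path solves (2).*

*Proof* Suppose that $\mathcal H$ is admissible. Put $C=g(K)\subset X^0$; its inclusion in $X$ is a homotopy equivalence. Let $U\subset R^n$ be an open neighborhood that retracts onto $X$, and put $\Omega=U\times R^{N-n}$. A compact set $Z_0\subset\Omega$ contains all zeros with $\zeta\in C$.

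Pulling back the generator of $H^N(R^N,R^N\setminus0)$ by $\mathcal H(\cdot,\cdot,\lambda)$ gives a class

$$\theta\in H^N\big((\Omega,\Omega\setminus Z_0)\times C\big)$$

that does not depend on $\lambda$. The slant product with $\theta$, followed by Poincaré duality, defines maps

$$H_j(C)\to H_c^{N-j}(\Omega)\cong H_j(\Omega).$$

At $\lambda=0$, the class $\theta$ comes from the first factor, so these maps vanish for $j>0$. At $\lambda=1$, it is, up to sign, the Thom class of the graph of the unique zero $w(\zeta)$, so these maps equal $\pm w_*$. Composing $w$ with the projection and retraction $\Omega\to X$ gives the inclusion of $C$. Hence $H_j(X)=0$ for $j>0$.

Conversely, let $X$ be acyclic. Lemmas 2.5(ii) and 2.6 give the lift and the map $G^h$. Put $\alpha_x(d)=h(x)^TDh(x)d$ for $d\in T_x$, so that

$$\alpha_x(G^h(x,\zeta))=h(x)^TG(h(x),h(\zeta)).$$

As $\|x\|\to\infty$, the point $h(x)$ approaches $L$. By (6) with $i=0$, this expression is therefore eventually below a negative constant, uniformly for $\zeta$ in a compact set.

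Choose a smooth $\kappa\ge0$ that vanishes for $\|x\|\le R_0$ and satisfies $\kappa\epsilon/(1+\|Dh^{-1}\|)\to\infty$ at infinity. Define

$$S(x,\zeta)=-G^h(x,\zeta)-\kappa(x)\,\alpha_x(G^h(x,\zeta))\,\rho(x).$$

The map $d\mapsto d+\kappa\alpha_x(d)\rho$ is an automorphism of $T_x$, because $\alpha_x(\rho)>0$. It preserves $\nabla u_i^Td$ for active $i$. The argument of Lemma 2.6 thus shows that $S$ is a start family. Since $G$ is bounded on $K\times K$, we also have

$$\epsilon\|S\|\to\infty,\qquad S/\|S\|-x/\|x\|\to0\qquad(\|x\|\to\infty),\tag{13}$$

uniformly for $\zeta$ in compact sets.

Suppose that (11) has zeros with $\zeta$ in a compact subset of $X^0$ and $\|x\|\to\infty$. Eventually $\lambda<1$. Divide the first block by $1-\lambda$, and write

$$\frac{\lambda}{1-\lambda}\big(S+(1-\lambda)b\big)=td,$$

where $d$ is the unit vector in the direction of $S+(1-\lambda)b$. By (13), $d-x/\|x\|\to0$, and eventually $-y^Tu=\lambda\sum c_i\le\epsilon t$. This is a radial solution at infinity, contrary to the assumption on $f$.

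Hence $x$ is bounded. Lemma 3.1 gives (a), and Theorem 3.1 gives (b). By Lemma 3.2(iii) at least one objective qualifies, so an admissible homotopy exists. □

The theorem covers sets that are not homeomorphic to any Euclidean space. An example is the surface $((x_1x_3+1)^3-(x_2x_3+1)^2)/x_3=1$ in $\mathbb C^3=R^6$. It is defined by two real polynomial equations satisfying LICQ, and it is contractible [19] but not homeomorphic to $R^4$ [20].

Once $S$ is known, the path solves

$$D_{(w,\lambda)}H\begin{pmatrix}\dot w\\ \dot\lambda\end{pmatrix}=0,\qquad\|(\dot w,\dot\lambda)\|=1,\qquad (w,\lambda)(0)=(\zeta,y^{(0)},0,1),\qquad\dot\lambda(0)<0.$$

It can be traced by the predictor-corrector methods of [21].

## 4 Conclusions

For connected, asymptotically conical unbounded sets satisfying LICQ, we have classified the two geometric requirements of the combined homotopy method. Up to dependent and bounded slack variables, the quasi-normal cone condition is equivalent to the stable triviality of $X\to X^+$. The existence of an admissible homotopy is equivalent to acyclicity. Within this class of sets, therefore, no replacement for (A$_5$) of [9] that gives a locally uniform a priori bound can go beyond acyclic sets, and homotopy (11) reaches all of them.

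Our proof gives no bound on the degree of $Q$, and hence none on the number of dependent variables. We also do not know whether the slack variable is ever needed for sets with several ends.
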